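\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\sD}{\mathsf D}
\newcommand{\sH}{\mathsf H}
\newcommand{\sU}{\mathsf U}
\newcommand{\dd}{\,\mathrm d}

\title{An Evolution Variational Inequality for the Hellinger--Kantorovich Flow of the Relative Entropy via Asymmetric Unbalanced Transport}
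\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hellinger--Kantorovich (Wasserstein--Fisher--Rao) gradient flow of the relative entropy satisfies no evolution variational inequality (EVI) in its own metric. We show that it satisfies one for quadratic transport with a Kullback--Leibler (KL) penalty on a single marginal. For a finite reference measure \(e^{-V}\dd x\) on \(\R^d\) with bounded Hessian \(\nabla^2V\), not necessarily log-concave, this inequality is equivalent to the equation among curves of locally bounded entropy. Under the same assumption, the flow from any finite measure is the limit of iterated KL-unbalanced transport with two unequal penalties. It depends H\"older continuously on its initial datum in the Gaussian Hellinger--Kantorovich distance, with optimal exponent \(e^{-t}\). For data of finite entropy, the squared error of the scheme with step \(h\) is \(O(h^{e^{-t}})\). No cost with two finite KL penalties admits such an EVI. For general internal energies on a compact convex domain, convexity along the interpolations associated with the one-sided cost is equivalent to McCann's condition in dimension \(d+1\).
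\end{abstract}

\section{Introduction}

Much of the theory of Wasserstein gradient flows rests on one inequality. McCann's displacement convexity \cite{mccann}, extended to generalized geodesics by Ambrosio, Gigli and Savar\'e \cite{ags}, gives an evolution variational inequality (EVI). The EVI characterizes the flow and yields uniqueness, stability and error bounds for the implicit scheme. The model case is the relative entropy.

The unbalanced counterpart of the Wasserstein distance is the Hellinger--Kantorovich (HK), or Wasserstein--Fisher--Rao, distance \cite{cpsv,kmv,lms18}. In this geometry, the gradient flow of the entropy relative to \(\pi=e^{-V}\dd x\) is
\begin{equation}\label{eq:pde}
 \partial_t\rho=\Delta\rho+\Div(\rho\nabla V)-\rho\log\frac{\rho}{\pi}.
\end{equation}
After normalization of the mass, this is the birth--death Langevin dynamics used in sampling \cite{lln}. Its long-time behavior is studied in \cite{lsw,mz,cp}. Laschos and Mielke \cite{lm} constructed EVI flows in the HK metric for geodesically semiconvex energies; see \cite{laschos,splitting} for recent developments. That theory does not reach the model case. The entropy is not geodesically semiconvex for HK \cite{lms23}, and \eqref{eq:pde} satisfies no EVI in this metric. Without geodesic convexity, the convergence of variational schemes has been proved by compactness \cite{gm,fleissner}. The HK implicit scheme for the entropy has also been used for sampling \cite{dhs}.

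Our starting point is the work of Yang and Zhang \cite{yz}. They solved the problem
\begin{equation}\label{eq:uot}
 \sU_{\tau_0,\tau_1}(\alpha,\beta)=\inf_{\gamma\ge0}J(\gamma),\qquad
 J(\gamma)=\int|x-y|^2\dd\gamma+\tau_0\KL(\gamma_0\mid\alpha)+\tau_1\KL(\gamma_1\mid\beta),
\end{equation}
for Gaussian \(\alpha,\beta\) and independent parameters \(\tau_0,\tau_1\), and they suggested proximal problems as a further direction. Here \(\gamma_0,\gamma_1\) are the marginals of \(\gamma\). We use the independence of the parameters twice. One time step of \eqref{eq:pde} is problem \eqref{eq:uot} with \(\beta=\pi\) and \((\tau_0,\tau_1)=(2,2h)\). The discrepancy that replaces the squared distance in the EVI is the endpoint \((\tau_0,\tau_1)=(2,\infty)\).

Several ingredients have earlier sources. The link between one-sided unbalanced transport and a Wasserstein implicit step is used in \cite{choi}. Infimal convolutions of a transport cost with the relative entropy appear in \cite{chizat,baptista}; in \cite{chizat} they already serve to analyze an HK flow. Three-point inequalities for Bregman divergences go back to \cite{ct}. Their versions for general costs, and the corresponding abstract EVIs, are developed in \cite{laf,ass}. They rely on nonnegative cross-curvature, which is studied for unbalanced costs in \cite{ltv}. For a Dirac initial measure, our one-step inequality is a dual form of the hypercontractivity estimate of Bobkov, Gentil and Ledoux \cite{bgl}.

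We prove three results. The first is a dimension-free three-point inequality for the step \eqref{eq:uot}. It holds for all finite measures when \(\nabla^2V\succeq-KI\) and \(Kh\le1\). The second, for bounded \(\nabla^2V\), is an EVI theory for \eqref{eq:pde}: characterization of solutions, convergence of the scheme from any finite measure, stability with the optimal H\"older exponent, and an error bound for data of finite entropy. We know of no earlier characterization of this flow by an EVI, and of no earlier time-discretization rate for a variational scheme approximating it. The third result identifies the internal energies that have the underlying convexity on a compact convex domain. They are those satisfying McCann's condition in dimension \(d+1\).

\section{Main results}

Let \(\cM_+\) be the set of finite non-negative Borel measures on \(\R^d\), with weak convergence against bounded continuous functions. The mass of \(\rho\) is \(|\rho|\), and an absolutely continuous measure is identified with its density. With \(\vartheta(r)=r\log r-r+1\), set
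\[
 \KL(\rho\mid\eta)=\int\vartheta\Bigl(\frac{\mathrm d\rho}{\mathrm d\eta}\Bigr)\dd\eta
\]
if \(\rho\ll\eta\), and \(\KL(\rho\mid\eta)=+\infty\) otherwise. This functional is jointly lower semicontinuous and does not increase under push-forward. Its sublevel sets in \(\rho\) are weakly compact. Define
\begin{equation}\label{eq:D}
 \sD(\nu\mid\rho)=\inf_{\gamma:\ \gamma_1=\nu}
 \Bigl\{\frac12\int|x-y|^2\dd\gamma+\KL(\gamma_0\mid\rho)\Bigr\},
 \qquad
 \sH(\rho,\sigma)=\frac14\,\sU_{4,4}(\rho,\sigma).
\end{equation}
The function \(\sqrt{\sH}\) is the Gaussian Hellinger--Kantorovich distance for the ground metric \(|x-y|/2\). It is a complete metric on \(\cM_+\) and induces weak convergence \cite[Section~7.8]{lms18}. The zero plan gives \(\sH(\rho,\sigma)\le|\rho|+|\sigma|\).

Throughout, \(\pi=e^{-V}\dd x\) is a finite measure with
\[
 V\in C^2(\R^d),\qquad \nabla^2V\succeq-KI,\qquad K\ge0.
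\]
Put
\[
 \mu=1-K,\qquad \cF(\rho)=\KL(\rho\mid\pi).
\]
For \(h>0\), let \(S_h\rho\) be the second marginal of an optimal plan for \(\sU_{2,2h}(\rho,\pi)\). We have \(S_h0=0\), and Lemma~\ref{lem:opt} shows that \(S_h\rho\) is well defined for \(\rho\ne0\). Equivalently,
\[
 S_h\rho=\operatorname*{argmin}_{\nu\in\cM_+}\bigl\{\sD(\nu\mid\rho)+h\cF(\nu)\bigr\}.
\]

\begin{theorem}[Three-point inequality]\label{thm:three}
If \(Kh\le1\), then for all \(\rho,\nu\in\cM_+\),
\begin{equation}\label{eq:three}
 (1+\mu h)\,\sD(\nu\mid S_h\rho)+\sD(S_h\rho\mid\rho)+h\cF(S_h\rho)
 \le \sD(\nu\mid\rho)+h\cF(\nu).
\end{equation}
\end{theorem}

Call a curve \((\rho_t)_{t\ge0}\) in \(\cM_+\) \emph{admissible} if it is weakly continuous and \(\cF(\rho_t)\) is bounded on compact subsets of \((0,\infty)\). Such a curve is a \emph{solution} of \eqref{eq:pde} if, for every \(\chi\in C_c^\infty(\R^d)\), the function \(t\mapsto\int\chi\dd\rho_t\) is locally absolutely continuous on \((0,\infty)\), with derivative
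\begin{equation}\label{eq:weak}
 G_t(\chi)=\int\Bigl(\Delta\chi-\nabla V\cdot\nabla\chi-\chi\log\frac{\rho_t}{\pi}\Bigr)\dd\rho_t
\end{equation}
almost everywhere. The integral is finite by the elementary bounds
\begin{equation}\label{eq:L1}
 \int\Bigl|\log\frac\rho\pi\Bigr|\dd\rho\le\cF(\rho)+|\rho|,\qquad |\rho|\le\cF(\rho)+2|\pi|.
\end{equation}

\begin{theorem}[Variational theory of the flow]\label{thm:flow}
Assume \(-KI\preceq\nabla^2V\preceq LI\) with \(0\le K\le L\), and put
\[
 B=2^{d+1}|\pi|\exp\bigl(1+2d+4L+Ld/2\bigr).
\]
\begin{enumerate}
\item[(i)] An admissible curve solves \eqref{eq:pde} if and only if
\begin{equation}\label{eq:evi}
 e^{\mu(t-s)}\sD(\nu\mid\rho_t)+\int_s^te^{\mu(r-s)}\bigl(\cF(\rho_r)-\cF(\nu)\bigr)\dd r
 \le\sD(\nu\mid\rho_s)
\end{equation}
for all \(0<s<t\) and all \(\nu\in\cM_+\) with \(\cF(\nu)<\infty\).
\item[(ii)] Every \(\rho_0\in\cM_+\) is the initial value of exactly one admissible solution. As \(h\to0\),
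\(\sH(S_h^{\lfloor t/h\rfloor}\rho_0,\rho_t)\to0\) locally uniformly in \(t\ge0\).
\item[(iii)] Any two admissible solutions satisfy
\begin{equation}\label{eq:holder}
 \sH(\rho_t,\sigma_t)\le B\Bigl(\frac{\sH(\rho_0,\sigma_0)}{B}\Bigr)^{e^{-t}},\qquad t\ge0.
\end{equation}
The exponent \(e^{-t}\) cannot be increased, whatever the constant.
\item[(iv)] If \(\cF(\rho_0)<\infty\), \(h\le1/(1+2L)\) and \(t=nh\le T\), then
\[
 \sH(S_h^n\rho_0,\rho_t)\le C\,h^{e^{-t}},
\]
where \(C\) depends only on \(d,L,|\pi|,\cF(\rho_0)\) and \(T\).
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:evi} is the integrated form of
\[
 \frac{\mathrm d}{\mathrm dt}\sD(\nu\mid\rho_t)+(1-K)\,\sD(\nu\mid\rho_t)\le\cF(\nu)-\cF(\rho_t).
\]
The corresponding constant for the Wasserstein flow is \(-K\), so the reaction term adds one unit of convexity. No moment condition is imposed on \(\pi\) or \(\rho_0\). A reaction term with a general coefficient \(\lambda>0\) reduces to \eqref{eq:pde} in the variables \(\sqrt\lambda\,x\) and \(\lambda t\). The time step is then \(\sU_{2/\lambda,2h}\), and the constant is \(\lambda-K\).

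\section{Proofs of the main theorems}

\paragraph{Optimality identity.}
We need the standard optimality conditions for \eqref{eq:uot}, see \cite{lms18}, in the following form.

\begin{lemma}\label{lem:opt}
Let \(\alpha,\beta\in\cM_+\) be non-zero and \(\tau_0,\tau_1\in(0,\infty)\). Then \(J\) has a minimizer \(\gamma\). Its marginals are \(f_0\alpha\) and \(f_1\beta\), with densities that are positive almost everywhere. The function
\[
 \Lambda(x,y)=|x-y|^2+\tau_0\log f_0(x)+\tau_1\log f_1(y)
\]
vanishes \(\gamma\)-a.e., and \(J(\gamma)=\tau_0(|\alpha|-|\gamma|)+\tau_1(|\beta|-|\gamma|)\). If \(J(\bar\gamma)<\infty\), then \(\Lambda\ge0\) \(\bar\gamma\)-a.e. and
\begin{equation}\label{eq:excess}
 J(\bar\gamma)-J(\gamma)=\int\Lambda\dd\bar\gamma+\tau_0\KL(\bar\gamma_0\mid\gamma_0)+\tau_1\KL(\bar\gamma_1\mid\gamma_1).
\end{equation}
In particular, all minimizers have the same marginals.
\end{lemma}

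\begin{proof}
Existence follows from compactness and lower semicontinuity. Let \(J(\bar\gamma)<\infty\), and let \(\bar f_0,\bar f_1\) be the marginal densities of \(\bar\gamma\). By monotone convergence of difference quotients, the right derivative of \(J((1-t)\gamma+t\bar\gamma)\) at \(t=0\) is
\[
 \int|x-y|^2\dd(\bar\gamma-\gamma)+\tau_0\int(\bar f_0-f_0)\log f_0\dd\alpha+\tau_1\int(\bar f_1-f_1)\log f_1\dd\beta.
\]
Each term is less than \(+\infty\) and the sum is non-negative. Hence \(\log f_i\in L^1(\bar\gamma_i)\) and \(\int\Lambda\dd\bar\gamma\ge\int\Lambda\dd\gamma\).

The choice \(\bar\gamma=e^{-|x|^2-|y|^2}\alpha\otimes\beta\) shows that \(f_i>0\). The choices \(0\) and \(2\gamma\) give \(\int\Lambda\dd\gamma=0\). Restrictions of \(\bar\gamma\) also have finite \(J\), so \(\Lambda\ge0\) \(\bar\gamma\)-a.e. In particular \(\Lambda=0\) \(\gamma\)-a.e. Finally,
\[
 \KL(\bar\gamma_0\mid\alpha)=\KL(\bar\gamma_0\mid\gamma_0)+\int\log f_0\dd\bar\gamma_0+|\alpha|-|\gamma|,
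\]
and likewise for the second marginal. This gives both formulas.
\end{proof}

\paragraph{Properties of the one-sided cost.}

\begin{lemma}\label{lem:D}
The following statements hold on \(\cM_+\).
\begin{enumerate}
\item[(a)] \(\sD\) is jointly lower semicontinuous, and its infimum is attained when finite.
\item[(b)] \(\sH(\rho,\sigma)\le\sD(\nu\mid\rho)+\sD(\nu\mid\sigma)\).
\item[(c)] If \(\nu\) has compact support and \(\rho_n\to\rho\), then \(\limsup_n\sD(\nu\mid\rho_n)\le\sD(\nu\mid\rho)\).
\item[(d)] If \(\sD(\nu\mid\rho)+\cF(\nu)<\infty\), there are compactly supported \(\nu_n\uparrow\nu\) with \(\cF(\nu_n)\to\cF(\nu)\) and \(\limsup_n\sD(\nu_n\mid\rho)\le\sD(\nu\mid\rho)\).
\item[(e)] Let \(\phi,\psi\) be bounded Borel functions with \(\phi(x)+\psi(y)\le|x-y|^2/2\) on \(\operatorname{supp}\rho\times\operatorname{supp}\nu\). Then
\[
 \sD(\nu\mid\rho)\ge\int\psi\dd\nu+\int(1-e^{-\phi})\dd\rho.
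\]
If a coupling of \(e^{-\phi}\rho\) and \(\nu\) is concentrated on \(\{\phi(x)+\psi(y)=|x-y|^2/2\}\), then it is optimal and equality holds.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Young's inequality \(\vartheta(r)+\phi r\ge1-e^{-\phi}\), which is an equality at \(r=e^{-\phi}\). Integrating it proves (e). It also gives \(Mp(A)\le\KL(p\mid\rho)+(e^M-1)\rho(A)\) for \(M>0\) and Borel sets \(A\). Thus almost optimal plans are tight along any convergent sequence with bounded \(\sD(\nu_n\mid\rho_n)\), and (a) follows.

For (b), glue two plans along \(\nu\) and use \(|x-y|^2/4\le|x-z|^2/2+|y-z|^2/2\).

For (c), we may assume \(\nu\ne0\) and \(\sD(\nu\mid\rho)<\infty\), since \(\sD(0\mid\rho)=|\rho|\). Let \(f\rho\) be the first marginal of an optimal plan. Both \((1+|x|^2)f\) and \(\vartheta(f)\) are \(\rho\)-integrable. By truncation and approximation, we may replace \(f\) by a non-negative function in \(C_c(\R^d)\) with the same integral, at an arbitrarily small cost. Choose \(c_n\to1\) so that \(c_nf\rho_n\) has mass \(|\nu|\). These measures converge to \(f\rho\) weakly and lie in a fixed compact set, so their transport costs to \(\nu\) converge. Also \(\int\vartheta(c_nf)\dd\rho_n\to\int\vartheta(f)\dd\rho\).

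For (d), restrict an optimal plan to increasing balls. Dominated convergence applies because \(\vartheta(r')\le1+\vartheta(r)\) for \(0\le r'\le r\).
\end{proof}

\paragraph{The three-point inequality.}
We recall convexity along generalized geodesics \cite[Propositions~9.3.2 and~9.3.9]{ags}. Let \(\Gamma(\mathrm dx,\mathrm dy,\mathrm dz)\) be a finite measure with finite second moments, whose \((x,y)\) and \((x,z)\) marginals are optimal for the quadratic cost. Let \(q_w\) be its image under \(y_w=(1-w)y+wz\). Then
\begin{equation}\label{eq:gengeo}
 \cF(q_w)\le(1-w)\cF(q_0)+w\cF(q_1)+\frac K2\,w(1-w)\int|z-y|^2\dd\Gamma,\qquad 0\le w\le1.
\end{equation}
To apply it, we reweight the optimal plan so that it has the same first marginal as the competitor. We then stop the interpolation at a time when the cost of this reweighting has been absorbed.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
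The case \(\rho=0\) is immediate. Otherwise, let \(\gamma\) be optimal for \(\sU_{2,2h}(\rho,\pi)\), with marginals \(p\) and \(q=S_h\rho\). Put \(\cR=(J-J(\gamma))/2\) and \(\kappa=1-Kh\in[0,1]\). Then \(J(\gamma)/2=\sD(q\mid\rho)+h\cF(q)\) and \(h+\kappa=1+\mu h\). It therefore suffices to prove
\begin{equation}\label{eq:growth}
 \cR(\bar\gamma)\ge(h+\kappa)\,\sD(\bar\gamma_1\mid q)\qquad\text{whenever }J(\bar\gamma)<\infty.
\end{equation}

By Lemma~\ref{lem:opt}, \(\bar\gamma_0=fp\) for some density \(f\). The restrictions of \(\bar\gamma(\mathrm dx,\mathrm dz)\) to the sets \(\{|x|+|z|+f(x)\le n\}\) converge to \(\bar\gamma\), and so do their values of \(J\). By Lemma~\ref{lem:D}(a), we may thus assume that \(\bar\gamma\) has compact support and that \(f\) is bounded. We may also assume that \(\bar\gamma\) is an optimal coupling of its marginals.

Let \(\gamma'=f(x)\gamma\). This plan has first marginal \(\bar\gamma_0\) and finite \(J\). It has finite second moments, because \(x\) is bounded on its support. It is an optimal coupling of its marginals, since it is dominated by a multiple of the finite-cost optimal coupling \(\gamma\) \cite[Theorem~4.6]{villani}.

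Glue \(\gamma'(\mathrm dx,\mathrm dy)\) and \(\bar\gamma(\mathrm dx,\mathrm dz)\) into a measure \(\Gamma\), and set
\[
 Q=\int|z-y|^2\dd\Gamma,\qquad k=\KL(\bar\gamma_0\mid p)=\KL(\gamma'\mid\gamma),\qquad \gamma^w=(x,y_w)_\#\Gamma.
\]
All the plans \(\gamma^w\) have the same first marginal. Expanding the square in the transport cost and using \eqref{eq:gengeo}, we get
\[
 \cR(\gamma^w)\le(1-w)\cR(\gamma')+w\cR(\bar\gamma)-\frac\kappa2\,w(1-w)Q.
\]
Since \(\Lambda=0\) \(\gamma'\)-a.e., identity \eqref{eq:excess} gives
\[
 \cR(\gamma')=k+h\KL(\gamma'_1\mid q)\le(1+h)k,\qquad
 \cR(\gamma^w)\ge k+h\KL(q_w\mid q).
\]
Consequently,
\[
 w\cR(\bar\gamma)\ge h\KL(q_w\mid q)+\frac\kappa2\,w(1-w)Q+\bigl[1-(1-w)(1+h)\bigr]k.
\]
Choose \(w=h/(h+\kappa)\). The last bracket is non-negative because \(\kappa\le1\). Since \(\kappa=(h+\kappa)(1-w)\), we obtain
\[
 \cR(\bar\gamma)\ge(h+\kappa)\Bigl[\KL(q_w\mid q)+\frac12(1-w)^2Q\Bigr].
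\]
The bracket is the cost of the plan \((y_w,z)_\#\Gamma\) in the definition of \(\sD(\bar\gamma_1\mid q)\). This proves \eqref{eq:growth}.
\end{proof}

\paragraph{The midpoint estimate.}
For the rest of this section, assume the hypotheses of Theorem~\ref{thm:flow}. Since \(\sD\) is not symmetric, we cannot compare two solutions by testing each against the other. We test both against a common midpoint. The next lemma shows that the convexity defect of the entropy at this midpoint has an Osgood modulus. We use the convention \(0\log(B/0)=0\).

\begin{lemma}\label{lem:mid}
Let \(\cF(\rho),\cF(\sigma)<\infty\) and \(H=\sH(\rho,\sigma)\). There is \(\nu\in\cM_+\) such that
\[
 \sD(\nu\mid\rho)+\sD(\nu\mid\sigma)=H,\qquad
 2\cF(\nu)-\cF(\rho)-\cF(\sigma)\le H\log\frac BH-LH.
\]
\end{lemma}

\begin{proof}
If \(\sigma=0\), take \(\nu=0\). Then \(H=|\rho|\), and Jensen's inequality gives \(|\pi|-\cF(\rho)\le H\log(e|\pi|/H)\), which suffices. The case \(\rho=0\) is the same.

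Otherwise, let \(\gamma\) be optimal for \(\sU_{4,4}(\rho,\sigma)\), with marginals \(p,q\). Let \(\nu\) be its image under \(z=(x+y)/2\). The plans \((x,z)_\#\gamma\) and \((y,z)_\#\gamma\), together with Lemma~\ref{lem:D}(b), prove the first assertion. Put
\[
 u=\frac{\rho(x)}{p(x)},\qquad v=\frac{\sigma(y)}{q(y)},\qquad c=\frac{|x-y|^2}4,\qquad g=u+v-2.
\]
By Lemma~\ref{lem:opt}, \(uv=e^c\) \(\gamma\)-a.e. and \(H=\int g\dd\gamma\). In particular, \(g\ge\log u+\log v=c\).

The plan \(\gamma\) is a finite-cost optimal coupling of absolutely continuous measures. It is therefore induced by the gradient of a convex function \(\varphi\), and \(\nu\) is absolutely continuous. McCann's change of variables formula \cite[Theorem~4.4]{mccann} gives, \(\gamma\)-a.e.,
\[
 p(x)=q(y)\det\nabla^2\varphi(x)=\nu(z)\det\frac{I+\nabla^2\varphi(x)}2,
\]
with the Hessian in the sense of Alexandrov. Write its eigenvalues as \(e^{\ell_i}\), so that \(\ell=\sum_i\ell_i=\log(p(x)/q(y))\). Since \((1+e^{\ell_i})/2=e^{\ell_i/2}\cosh(\ell_i/2)\) and \(\log\cosh\) is convex,
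\[
 2\log\nu(z)\le\log p(x)+\log q(y)-R,\qquad R=2d\log\cosh\frac{\ell}{2d}\ge0.
\]
Moreover, \(2V(z)\le V(x)+V(y)+Lc\). Set
\[
 \xi=\log\frac{\rho}{\pi}(x),\qquad \eta=\log\frac\sigma\pi(y),\qquad \zeta=\log\frac\nu\pi(z).
\]
We have shown that \(2\zeta\le\xi+\eta+(L-1)c-R\). The quantity to be estimated is \(\int X\dd\gamma\), where
\begin{equation}\label{eq:X}
 X=2(\zeta-1)-u(\xi-1)-v(\eta-1)\le(1-u)\xi+(1-v)\eta+(1+L)g-R.
\end{equation}
This integral is well defined in \((-\infty,+\infty]\), because \(u\xi\), \(v\eta\) and the negative part of \(\zeta\) are \(\gamma\)-integrable.

Let \(a=(1-u)_+\) and \(b=(1-v)_+\). At most one of them is non-zero, since \(uv\ge1\). Put \(g_0=(u-1)_+-b\) and \(g_1=(v-1)_+-a\). Then \(0\le g_0\le u\), \(0\le g_1\le v\), \(g_0+g_1=g\), and
\begin{equation}\label{eq:split}
 (1-u)\xi+(1-v)\eta=-g_0\xi-g_1\eta+b(\eta-\xi)+a(\xi-\eta).
\end{equation}
On the set \(\{b>0\}\) we have \(v<1<u\) and
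\[
 g_0=g=\frac{e^c-1+b^2}{v}\ge c+b^2\ge b\,|x-y|.
\]
On the same set, the upper Hessian bound gives
\[
 \eta-\xi=-\ell+\log\frac vu+V(y)-V(x)\le|\ell|+|\nabla V(x)|\,|x-y|+2Lc.
\]
The Legendre transform of \(\log\cosh\) at \(b\) is \(\frac12[(1+b)\log(1+b)+(1-b)\log(1-b)]\), which is at most \(b^2\). Hence \(b|\ell|-R\le2db^2\), and
\[
 b(\eta-\xi)-R\le g_0|\nabla V(x)|+(2d+2L)g\qquad\text{on }\{b>0\}.
\]
The symmetric bound holds on \(\{a>0\}\). Combining these bounds with \eqref{eq:X} and \eqref{eq:split}, we find that, \(\gamma\)-a.e.,
\[
 X\le g_0\bigl(|\nabla V(x)|-\xi\bigr)+g_1\bigl(|\nabla V(y)|-\eta\bigr)+(1+2d+3L)g.
\]

Let \(Z=\int e^{|\nabla V|}\dd\pi\). Since \(g_0\le u\),
\[
 \int g_0\,e^{|\nabla V(x)|-\xi}\dd\gamma\le\int e^{|\nabla V|}\,\frac\pi\rho\dd\rho\le Z,
\]
and similarly for \(g_1\). If \(H>0\), apply Jensen's inequality to the probability measure formed by \(g_0\gamma/H\) and \(g_1\gamma/H\) on two disjoint copies of \(\R^{2d}\). It gives
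\[
 \int X\dd\gamma\le H\log\frac{2Z}{H}+(1+2d+3L)H.
\]
If \(H=0\), then \(X\le0\) and the same bound holds.

It remains to bound \(Z\). The inequality \(V(x-w)\le V(x)-w\cdot\nabla V(x)+L|w|^2/2\) implies \(\int e^{w\cdot\nabla V}\dd\pi\le e^{L|w|^2/2}|\pi|\). Summing over \(w\in\{-1,1\}^d\) gives \(Z\le2^de^{Ld/2}|\pi|\). The claim follows from the definition of \(B\).
\end{proof}

\paragraph{Stability.}
Call an admissible curve satisfying \eqref{eq:evi} an \emph{EVI curve}. Let \(s>0\) and \(\sD(\nu\mid\rho_s)+\cF(\nu)<\infty\). By lower semicontinuity of \(\cF\), an EVI curve satisfies
\begin{equation}\label{eq:dini}
 \limsup_{t\downarrow s}\frac{\sD(\nu\mid\rho_t)-\sD(\nu\mid\rho_s)}{t-s}\le\cF(\nu)-\cF(\rho_s)-\mu\,\sD(\nu\mid\rho_s).
\end{equation}
Let \(\rho,\sigma\) be two EVI curves. The function \(H(t)=\sH(\rho_t,\sigma_t)\) is continuous. Fix \(s>0\), and take \(\nu\) from Lemma~\ref{lem:mid} for the pair \((\rho_s,\sigma_s)\). Then \(H(t)\le\sD(\nu\mid\rho_t)+\sD(\nu\mid\sigma_t)\), with equality at \(t=s\). Adding the two inequalities \eqref{eq:dini} and using \(-\mu\le L\), we obtain
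\[
 \limsup_{t\downarrow s}\frac{H(t)-H(s)}{t-s}\le H(s)\log\frac{B}{H(s)}.
\]
Thus \(e^t\log(H(t)/B)\) is non-increasing on every interval on which \(H>0\). In particular, \(H\) cannot tend to zero at the left end of such an interval. So if \(H(t)>0\), then \(H>0\) on \([0,t]\), and \eqref{eq:holder} follows. This proves \eqref{eq:holder} for EVI curves, which are therefore determined by their initial values.

\paragraph{Existence and convergence of the scheme.}
Let \(h\le1/(1+2L)\) and \(\rho^k=S_h^k\rho_0\). By minimality, \(\cF(\rho^k)\) is non-increasing. Put \(\Theta_n=h\sum_{j<n}(1+\mu h)^j\). Multiplying \eqref{eq:three} at step \(k+j\) by \((1+\mu h)^j\) and summing gives
\begin{equation}\label{eq:multi}
 (1+\mu h)^n\sD(\nu\mid\rho^{k+n})+h\sum_{j<n}(1+\mu h)^j\cF(\rho^{k+j+1})\le\sD(\nu\mid\rho^k)+\Theta_n\cF(\nu).
\end{equation}
The second term on the left is at least \(\Theta_n\cF(\rho^{k+n})\).

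For \(\varepsilon>0\), restrict \(\rho_0\) to a large ball and mollify. This produces \(\nu_\varepsilon\) with \(\cF(\nu_\varepsilon)<\infty\) and \(\sD(\nu_\varepsilon\mid\rho_0)\le\varepsilon\). Use \eqref{eq:multi} with \(\nu=\nu_\varepsilon\) and with \(\nu=\rho^k\), together with Lemma~\ref{lem:D}(b). For \(0<nh\le T\), this gives
\begin{gather*}
 \cF(\rho^n)\le\cF(\nu_1)+\frac{C_T}{nh},\qquad
 \sH(\rho^n,\rho_0)\le C_T\bigl(\varepsilon+nh\,\cF(\nu_\varepsilon)\bigr),\\
 \sH(\rho^{k+n},\rho^k)\le C_T\,nh\,\cF(\rho^k),
\end{gather*}
where \(C_T\) depends only on \(T\) and \(L\). Hence, as \(h\to0\), the curves \(t\mapsto\rho^{\lfloor t/h\rfloor}\) are relatively compact at each time and asymptotically equicontinuous on \([0,T]\). By the Arzel\`a--Ascoli argument, every sequence \(h\to0\) has a subsequence along which they converge locally uniformly. The limit \((\rho_t)\) is admissible, starts from \(\rho_0\), and satisfies \(\cF(\rho_t)\le\cF(\rho_0)\).

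For compactly supported \(\nu\), we pass to the limit in \eqref{eq:multi} by Lemma~\ref{lem:D}(a),(c) and Fatou's lemma. This gives \eqref{eq:evi}. Parts (d) and (a) of the same lemma extend it to all \(\nu\) of finite entropy. The limit is thus the unique EVI curve starting from \(\rho_0\), and the whole family converges.

\paragraph{Equivalence with the equation.}
Let \(\rho\) be an EVI curve, \(s>0\) and \(\chi\in C_c^\infty(\R^d)\). For small \(\varepsilon\) of either sign, put
\[
 \phi=-\log(1-\varepsilon\chi),\qquad Y(x)=x-\nabla\phi(x),\qquad \nu=Y_\#(e^{-\phi}\rho_s).
\]
The function \(|x|^2/2-\phi\) is uniformly convex, so \(Y\) is a diffeomorphism. The bounded function \(\psi(y)=\inf_x\{|x-y|^2/2-\phi(x)\}\) has its infimum attained at \(x=Y^{-1}(y)\). By Lemma~\ref{lem:D}(e),
\[
 \sD(\nu\mid\rho_t)-\sD(\nu\mid\rho_s)\ge\varepsilon\int\chi\dd(\rho_t-\rho_s),\qquad \sD(\nu\mid\rho_s)=O(\varepsilon^2).
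\]
A change of variables gives
\begin{align*}
 \cF(\nu)&=|\pi|+\int e^{-\phi}\bigl(\log\rho_s-\phi-\log\det\nabla Y+V\circ Y-1\bigr)\dd\rho_s\\
 &=\cF(\rho_s)+\varepsilon G_s(\chi)+o(\varepsilon).
\end{align*}
Insert these relations in \eqref{eq:dini}, divide by \(|\varepsilon|\), and let \(\varepsilon\to0\) from each side. The continuous function \(t\mapsto\int\chi\dd\rho_t\) then has right derivative \(G_s(\chi)\) at every \(s>0\). This derivative is locally bounded by \eqref{eq:L1}. Hence the function is locally Lipschitz, and \(\rho\) solves \eqref{eq:pde}.

For the converse we use a standard \(L^1\) argument. Let \(\rho\) be an admissible solution and \(s>0\). Let \((\sigma_t)_{t\ge s}\) be the EVI curve with \(\sigma_s=\rho_s\); it has bounded entropy. Put \(w=\rho-\sigma\) and \(N(r)=-r\log(r/\pi(x))\). Then
\[
 \partial_tw=\Delta w+\Div(w\nabla V)+f,\qquad f=N(\rho)-N(\sigma),\qquad w_s=0,
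\]
and \(w,f\) are bounded in \(L^1(\R^d)\) on each interval \([s,T]\). Mollify in space. Since \(\nabla V\) is Lipschitz, Friedrichs' commutator lemma shows that the mollification \(w^\delta\) solves the same equation with a source \(f^\delta\to f\) in \(L^1_{\rm loc}\). Kato's inequality gives
\[
 \partial_t|w^\delta|\le\Delta|w^\delta|+\Div(|w^\delta|\nabla V)+\sign(w^\delta)f^\delta.
\]
Test this with a cut-off \(\chi(x/R)\), let \(\delta\to0\), and then let \(R\to\infty\). The first limit uses that \(f=0\) where \(w=0\). In the second, the cut-off errors vanish by dominated convergence, since \(\nabla V\) grows at most linearly. For \(m(t)=\|w_t\|_{L^1}\) we obtain
\[
 m(t)\le\int_s^t\!\!\int\sign(w)f\dd x\dd r\le\int_s^t\!\!\int N(|w|)\dd x\dd r\le\int_s^tm(r)\log\frac{|\pi|}{m(r)}\dd r.
\]
The second inequality holds because \(N\) is concave with \(N(0)=0\), hence subadditive. The third is Jensen's inequality. Osgood's lemma gives \(m=0\). Since \(s>0\) is arbitrary, \(\rho\) is an EVI curve.

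This proves (i), (ii) and the estimate in (iii). For the optimality of the exponent, compare the solution \(\rho_t=a^{e^{-t}}\pi\) with the zero solution. Then \(\sH(\rho_t,0)=a^{e^{-t}}|\pi|\), and we let \(a\to0\).

\paragraph{The error bound.}
Here \(C\) denotes constants that depend only on the quantities listed in (iv). Fix an integer \(M\ge1\), and put
\[
 \rho^k=S_h^k\rho_0,\qquad \sigma^k=S_{h/M}^{kM}\rho_0,\qquad H_k=\sH(\rho^k,\sigma^k).
\]
All these measures have entropy at most \(\cF(\rho_0)\), so \(H_k\le C\) by \eqref{eq:L1}. Both \(1+\mu h\) and \((1+\mu h/M)^M\) are at least \(1-Lh\). Hence \eqref{eq:three} and \eqref{eq:multi} give
\begin{align*}
 (1-Lh)\,\sD(\nu\mid\rho^{k+1})&\le\sD(\nu\mid\rho^k)+h\bigl(\cF(\nu)-\cF(\rho^{k+1})\bigr),\\
 (1-Lh)\,\sD(\nu\mid\sigma^{k+1})&\le\sD(\nu\mid\sigma^k)+\tilde h\bigl(\cF(\nu)-\cF(\sigma^{k+1})\bigr),
\end{align*}
where \(\tilde h=\frac hM\sum_{j<M}(1+\mu h/M)^j\) satisfies \(|\tilde h-h|\le Ch^2\).

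Take \(\nu\) from Lemma~\ref{lem:mid} for the pair \((\rho^k,\sigma^k)\). It satisfies \(\cF(\nu)\le\cF(\rho_0)+B\). With \(F_k=\cF(\rho^k)+\cF(\sigma^k)\), the sum of the two inequalities gives
\[
 (1-Lh)(H_{k+1}-H_k)\le hH_k\log\frac B{H_k}+h(F_k-F_{k+1})+Ch^2.
\]
Sum over \(k<n\), with \(nh\le T\). Since \(H_0=0\) and \(LhH_n\le Ch\), there is a constant \(C_1\) with
\[
 H_n\le C_1h+h\sum_{k<n}H_k\log\frac{C_1}{H_k}.
\]
We take \(C_1\) large enough that all \(H_k\le C_1/e\).

The function \(y(t)=C_1h^{e^{-t}}\) is non-decreasing and solves \(y'=y\log(C_1/y)\), \(y(0)=C_1h\). We claim that \(H_n\le y(nh)\). This is trivial if \(y(nh)\ge C_1/e\). Otherwise it follows by induction on \(n\), because \(r\log(C_1/r)\) is increasing on \([0,C_1/e]\). Letting \(M\to\infty\) and using (ii) proves (iv). The proof of Theorem~\ref{thm:flow} is complete.

\section{Consequences and extensions}

We first show that one marginal has to be constrained exactly.

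\begin{proposition}\label{prop:no}
Let \(\tau_0,\tau_1,c\in(0,\infty)\) and \(m\in\R\). The inequality
\[
 \frac{\mathrm d}{\mathrm dt}\sU_{\tau_0,\tau_1}(\rho_t,\nu)+m\,\sU_{\tau_0,\tau_1}(\rho_t,\nu)\le c\bigl(\cF(\nu)-\cF(\rho_t)\bigr)
\]
fails for some solution \(\rho_t\) of \eqref{eq:pde} and some \(\nu\), both multiples of \(\pi\). The same holds with the squared HK distance in place of \(\sU_{\tau_0,\tau_1}\).
\end{proposition}

\begin{proof}
Let \(\theta=\tau_1/(\tau_0+\tau_1)<1\). Jensen's inequality and a diagonal plan give
\[
 \sU_{\tau_0,\tau_1}(a\pi,b\pi)=|\pi|\bigl(\tau_0a+\tau_1b-(\tau_0+\tau_1)a^{1-\theta}b^\theta\bigr).
\]
On multiples of \(\pi\), the squared HK distance has the same form with \(\tau_0=\tau_1\). The curve \(a_t\pi\) solves \eqref{eq:pde} when \(\dot a=-a\log a\). At a given time, take \(\nu=ka\pi\) with \(k>0\) fixed. Divide the inequality by \(|\pi|a\log(1/a)\) and let \(a\to0\). This gives \(\tau_0(1-k^\theta)\le c(1-k)\), which is false for large \(k\).
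\end{proof}

\begin{corollary}
Assume only \(\nabla^2V\succeq-KI\), \(K\ge0\), and \(Kh\le1\). For all \(\rho_0,\nu\in\cM_+\) and \(n\ge1\),
\[
 \cF(S_h^n\rho_0)\le\cF(\nu)+\frac{\sD(\nu\mid\rho_0)}{h\sum_{j<n}(1+(1-K)h)^j}.
\]
\end{corollary}

\begin{proof}
This is \eqref{eq:multi} with \(k=0\), whose derivation uses only Theorem~\ref{thm:three}.
\end{proof}

The numerator is at most \(\KL(\nu\mid\rho_0)\). For probability measures it is also at most \(W_2^2(\nu,\rho_0)/2\), where \(W_2\) is the quadratic Wasserstein distance. It can therefore be finite when \(\rho_0\) is a Dirac mass.

\begin{remark}
For Gaussian data every step is explicit. Let \(\pi\) and \(\rho^k\) be scaled non-degenerate Gaussians with precision matrices \(A\) and \(A_k\). By \cite[Theorem~2.1]{yz}, \(\rho^{k+1}\) is a scaled Gaussian with precision
\[
 A_{k+1}=A+h^{-1}(I-X^{-1}),
\]
where \(X\) is the positive definite solution of
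\[
 X(A+h^{-1}I)X-(h^{-1}-1)X=A_k+I.
\]
Thus the scheme preserves the Gaussian family for every step size, as the flow does \cite{lmtz}, and Theorem~\ref{thm:flow}(iv) bounds the error of this Riccati recursion.
\end{remark}

We finally turn to other energies. Let \(\Omega\subset\R^d\) be compact and convex with non-empty interior, and let \(\cM_{\rm ac}\) be the set of non-zero, finite, absolutely continuous measures on \(\Omega\). Let \(E:[0,\infty)\to\R\) be convex and continuous with \(E(0)=0\), and put \(\cE(\nu)=\int_\Omega E(\nu)\dd x\). For \(\rho\in\cM_{\rm ac}\) and a finite convex function \(u\) on \(\R^d\), define
\[
 \nu[u]=(\nabla u)_\#\bigl(e^{u-|x|^2/2}\rho\bigr).
\]
The role of generalized geodesics with base \(\rho\) is played by the curves
\begin{equation}\label{eq:interp}
 t\longmapsto\nu[u_t],\qquad u_t=\log\bigl((1-t)e^{u_0}+te^{u_1}\bigr),\qquad \nu[u_0],\nu[u_1]\in\cM_{\rm ac}.
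\end{equation}

\begin{theorem}[McCann's condition in dimension \(d+1\)]\label{thm:mccann}
The functional \(\cE\) is convex along all curves \eqref{eq:interp}, for all bases \(\rho\in\cM_{\rm ac}\), if and only if
\[
 \Phi(\ell)=\ell^{d+1}E(\ell^{-d-1})\quad\text{is convex on }(0,\infty).
\]
In that case, if \(h>0\), \(\rho\in\cM_{\rm ac}\), and \(\rho^+\) minimizes \(\sD(\cdot\mid\rho)+h\cE\) on \(\cM_{\rm ac}\), then
\[
 \sD(\nu\mid\rho^+)+\sD(\rho^+\mid\rho)+h\cE(\rho^+)\le\sD(\nu\mid\rho)+h\cE(\nu),\qquad\nu\in\cM_{\rm ac}.
\]
\end{theorem}

\begin{proof}
Put \(s_t=e^{u_t-|x|^2/2}=(1-t)s_0+ts_1\) and \(w=ts_1/s_t\). The function \(u_t\) is convex. Almost everywhere, \(\nabla u_t=(1-w)\nabla u_0+w\nabla u_1\) and
\[
 s_t\nabla^2u_t=(1-t)s_0\nabla^2u_0+ts_1\nabla^2u_1+s_tw(1-w)(\nabla u_1-\nabla u_0)^{\otimes2}.
\]
The function \(\det^{1/(d+1)}\) is concave and monotone on positive semidefinite matrices. Hence \(m_t=\det(s_t\nabla^2u_t)^{1/(d+1)}\) satisfies \(m_t\ge(1-t)m_0+tm_1\). Since the endpoints are absolutely continuous, \(m_0,m_1>0\) \(\rho\)-a.e. The area formula \cite[Lemma~5.5.3]{ags} then gives \(\nu[u_t]\in\cM_{\rm ac}\) and
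\begin{equation}\label{eq:persp}
 \cE(\nu[u_t])=\int s_t\,\Phi\Bigl(\rho^{-1/(d+1)}\frac{m_t}{s_t}\Bigr)\dd\rho.
\end{equation}
The function \(\Phi\) is non-increasing, because \(E(r)/r\) is non-decreasing. If \(\Phi\) is convex, then \(s\Phi(m/s)\) is jointly convex and non-increasing in \(m\). Thus \(\cE(\nu[u_t])\le(1-t)\cE(\nu[u_0])+t\cE(\nu[u_1])\). Subarcs of \eqref{eq:interp} have the same form, so convexity follows.

Conversely, we may assume by translation that \(0\) is an interior point of \(\Omega\). Let \(\rho\) be Lebesgue measure on a ball of radius \(\delta\) about \(0\), and let \(u_i=\log a_i+|x|^2/(2a_i)\) with \(a_0,a_1>0\). At the origin, \(m_t=1\) and \(s_t=a_t:=(1-t)a_0+ta_1\). By \eqref{eq:persp}, \(\cE(\nu[u_t])/|\rho|\to a_t\Phi(1/a_t)\) as \(\delta\to0\). Hence \(a\Phi(1/a)\) is convex, which is equivalent to the convexity of \(\Phi\).

For the last assertion, we first show that every \(\nu\in\cM_{\rm ac}\) has the form \(\nu[u]\), following Gangbo's argument \cite{gangbo}. Minimize
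\[
 \int e^{u-|x|^2/2}\dd\rho+\int v\dd\nu,\qquad u(x)=\max_{y\in\Omega}\{x\cdot y-v(y)\},
\]
over \(v\in C(\Omega)\). Double conjugation on \(\Omega\) makes a minimizing sequence equi-Lipschitz, and the functional is coercive in the additive constant. So a minimizer exists, and its first variation is \(\nu=\nu[u]\). By Lemma~\ref{lem:D}(e) with \(\phi=|x|^2/2-u\) and \(\psi=|y|^2/2-v\), the corresponding plan is optimal for \(\sD(\nu\mid\rho)\).

Write \(\rho^+=\nu[u_0]\) and \(\nu=\nu[u_1]\) in this way, and let \(p_t=s_t\rho\). We have
\begin{align*}
 s_t|x-\nabla u_t|^2&=(1-t)s_0|x-\nabla u_0|^2+ts_1|x-\nabla u_1|^2-t(1-t)\frac{s_0s_1}{s_t}|\nabla u_1-\nabla u_0|^2,\\
 \KL(p_t\mid\rho)&=(1-t)\KL(p_0\mid\rho)+t\KL(p_1\mid\rho)-(1-t)\KL(p_0\mid p_t)-t\KL(p_1\mid p_t).
\end{align*}
Use \((\mathrm{id},\nabla u_t)_\#p_t\) as a competitor in the problem solved by \(\rho^+\), and apply the convexity of \(\cE\). Divide by \(t\) and let \(t\to0\), noting that \(s_0,s_1\) are positive and continuous on \(\Omega\). This gives
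\[
 \sD(\nu\mid\rho)+h\cE(\nu)-\sD(\rho^+\mid\rho)-h\cE(\rho^+)\ge\frac12\int|\nabla u_1-\nabla u_0|^2\dd p_1+\KL(p_1\mid p_0).
\]
Since \((\nabla u_0)_\#p_0=\rho^+\), the plan \((\nabla u_0,\nabla u_1)_\#p_1\) shows that the right side is at least \(\sD(\nu\mid\rho^+)\).
\end{proof}

\begin{remark}
The condition holds for \(E(r)=r\log r\). For \(E(r)=r^q/(q-1)\), with \(0<q\ne1\), it holds exactly when \(q\ge d/(d+1)\). Geodesic convexity in the HK metric holds for \(q>1\) and for \(d/(d+2)\le q\le1/2\) \cite{lms23}, and the second range is empty when \(d\ge3\).
\end{remark}

\section{Conclusion}

The relative entropy has no metric EVI in the Hellinger--Kantorovich geometry, but it has one for the one-sided KL transport cost. For potentials with bounded Hessian, this inequality characterizes the flow. Combined with the midpoint estimate, it gives sharp H\"older stability and an error bound for iterated asymmetric unbalanced transport.

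Several questions remain. The upper Hessian bound is not used in Theorem~\ref{thm:three}, and we do not know whether a stability estimate holds without it. We do not claim that the exponent in the error bound is optimal. For the general energies of Theorem~\ref{thm:mccann} we have proved convexity and the one-step inequality, but have not studied the limit \(h\to0\).

\end{document}
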